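# Random sampling of partitions: The reflected Burnside process mixes in subpolynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diaconis and Howes introduced the reflected Burnside process, a Markov chain on the partitions of $n$ that alternates a lumped Burnside step with transposition. They bounded the cost of one step and conjectured that the chain gives an approximately uniform partition in total time $O(n^{1/2+\varepsilon})$. We prove this conjecture by showing that the chain mixes in $n^{o(1)}$ steps from every starting partition. The proof combines an entropy inequality with an analysis of how large concentrations of mass break up.

**Keywords:** Burnside process, integer partitions, mixing time, relative entropy

## 1 Introduction

A finite group acting on a finite set divides the set into orbits. The Burnside process of Jerrum (1993) is a Markov chain for choosing one of these orbits uniformly. It alternately picks a uniform group element fixing the current point and a uniform point fixed by that element. When $S_n$ acts on itself by conjugation, the orbits are indexed by the set $\mathcal P_n$ of partitions of $n$.

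Diaconis and Howes (2025) showed how to run this chain directly on $\mathcal P_n$, at an expected cost of $O(\sqrt n\log^2 n)$ per step. Their kernel $P$ needs at least order $n$ steps to mix when $n$ is prime. They therefore defined the *reflected Burnside process* $Q=\Pi P$, where $\Pi$ transposes the Young diagram. In their simulations $Q$ converges in a few dozen steps. They conjectured a total sampling cost of $O(n^{1/2+\varepsilon})$ and left the analysis of $Q$ open.

Let $\pi$ be the uniform distribution on $\mathcal P_n$, and put
$$t_{\rm mix}=\min\{t:\ \|Q^t(a,\cdot)-\pi\|_{\rm TV}\le 1/4\text{ for all }a\in\mathcal P_n\}.$$

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that $t_{\rm mix}\le C_\varepsilon n^{\varepsilon}$ for all $n$.*

Multiplying by the cost of a step gives the conjectured complexity.

**Corollary 2.** *For $0<\alpha\le1/4$ and any starting partition, the reflected Burnside process gives a sample within $\alpha$ of uniform in total variation in expected time $O_\varepsilon(n^{1/2+\varepsilon}\log(1/\alpha))$.*

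The simulations suggest the stronger bound $t_{\rm mix}=O(\log n)$, which is not proved here.

Section 2 describes the chain and earlier work. Section 3 shows that two steps remove a fraction $n^{-o(1)}$ of the relative entropy, unless much of the mass sits on a few part sizes. Section 4 shows that such mass disperses. The two estimates are combined in Section 5, and their proofs are in the appendix.

## 2 Background on the Burnside process for partitions

### 2.1 The lumped process

Write a partition as $a=(a_l)$, where $a_l$ is the number of rows of length $l$. These rows form *pile* $l$, which has *mass* $la_l$. There are at most $2\sqrt n$ non-empty piles. Let $F_a(y)$ be the number of rows of length at least $y$, which is the height of column $y$.

The kernel $P$ is symmetric, and one step is as follows (Diaconis and Howes 2025, Algorithm 2).

1. Permute the rows of each pile uniformly and independently. A cycle of length $\lambda$ in pile $l$ is a *block* of mass $l\lambda$.
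2. Each block independently draws $d=\gcd(U,l)$, with $U$ uniform on $\{1,\dots,l\}$, and becomes $d$ rows of length $l\lambda/d$.

A divisor $d$ of $l$ is drawn with probability $q_{l,d}=\phi(l/d)/l\le1/d$. For large $n$ we have $q_{l,1}\ge1/\log n$.

We often use the *cycle formula*. In a uniform permutation of $m$ points, the expected number of ordered tuples of distinct cycles with lengths $\lambda_1,\dots,\lambda_k$ is $1/(\lambda_1\cdots\lambda_k)$ if $\sum\lambda_i\le m$, and zero otherwise. Given such cycles, the rest of the permutation is uniform.

An event has *overwhelming probability* if it fails with probability $n^{-\omega(1)}$. A pile has at most $2\log n$ blocks on average, and at most $\log^2n$ with overwhelming probability. Since integers up to $n$ have $n^{o(1)}$ divisors, a pile produces $n^{o(1)}$ rows on average.

### 2.2 Rates of convergence

Goldberg and Jerrum (2002) showed that Burnside processes can mix slowly. Rates for permuting the coordinates of words are given by Diaconis (2005), Diaconis and Zhong (2020) and Feng and Paguyo (2026). Rahmani (2022) and Feng (2026) treat the conjugation action of groups whose proper centralizers are abelian.

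For partitions, Bhakta et al. (2017) give a different Markov chain sampler with expected running time $O(n^{9/4})$. The exact rejection method of Arratia and DeSalvo (2016) takes time $O(n^{1/2+\varepsilon})$, the same exponent as in Corollary 2. We know of no published upper bound on the mixing time of $Q$.

The usual bound on mixing in terms of a spectral gap loses a factor $\log|\mathcal P_n|\asymp\sqrt n$, so we work with entropy. Several of our tools are borrowed.

- Comparison along paths follows Diaconis and Saloff-Coste (1993).
- The tensorization step is a version of Lemma 3.2 of Caputo and Parisi (2021).
- The constrained two-block inequality comes from kinetically constrained models (Cancrini et al. 2008).
- The recursion over scales is in the style of Lu and Yau (1993) and Cesi (2001). It uses the independent multiplicities of Fristedt (1993).

### 2.3 Notation and standard estimates

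Put $N=\sqrt n$. Let $L=n^{\delta+o(1)}$ be an integer, where $\delta>0$ is fixed and $n$ is large. We write $X\lesssim Y$ if $X\le L^CY$ with $C$ **independent of $\delta$**. The exponent in the conclusion of a lemma may depend on those in its hypotheses. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on $\delta$. We take $\delta$ so small that the finitely many fixed powers of $L$ used below are less than $N^{1/10}$.

Let $A_0$ have any law, let $B_t$ be drawn from $P(A_t,\cdot)$, and let $A_{t+1}$ be the transpose of $B_t$. Then $(A_t)$ is the transpose of a reflected Burnside process.

A pile is *heavy* if its mass exceeds $NL$. Let $g_t$ be the expected number of heavy piles of $A_t$, and let $m_t(\rho)$ be the expected total mass of the piles of $A_t$ with mass above $\rho$. The Hardy–Ramanujan formula gives
$$\log|\mathcal P_n|\le3N,\qquad \pi(\text{some pile has mass}>\rho)=O(n^2e^{-\rho/N}).\tag{1}$$

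Let $D_t$ be the relative entropy of the law of $A_t$ with respect to $\pi$, and put $\epsilon_t=D_t-D_{t+1}$. Draw $A^*$ from $P(B_t,\cdot)$. By symmetry of $P$, the relative entropy of $(A_t,B_t)$ with respect to $(A^*,B_t)$ is exactly $\epsilon_t$. Hence every function $Z$ satisfies
$$\mathbb E Z(A_t,B_t)\le\epsilon_t+\log\mathbb E e^{Z(A^*,B_t)}.\tag{2}$$

We also need cancellation in zeta sums. For integers $M<M'\le2M$ and real $\theta\ge M$, Theorem 2 of Ford (2002) gives
$$\Big|\sum_{M<\lambda\le M'}(\lambda+1)^{-i\theta}\Big|\le9.463\,M^{1-(\log M/\log\theta)^2/133.66}.$$
For $|\theta|\le M$ the sum differs from its integral by $O(1)$ (Titchmarsh 1986, Lemma 4.8). Partial summation on dyadic ranges gives a constant $c\in(0,\delta)$, depending on $\delta$, such that
$$\Big|\sum_{X<\lambda\le16X}\lambda^{-1-i\theta}-\int_X^{16X}u^{-1-i\theta}\,du\Big|\le n^{-c}\qquad(X\ge L/4,\ |\theta|\le n^2).\tag{3}$$

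## 3 Local moves

Fix $t\ge2$, let $\mu$ be the law of $A_t$, and put
$$\eta=\epsilon_{t-1}+\epsilon_t+\frac1n+\frac1N\sum_{u=t-2}^t m_u(NL).$$

**Proposition 3.** $D_t\lesssim\eta$.

We show that $\mu$ is nearly invariant under larger and larger families of simultaneous moves. Section 3.1 makes this notion precise. Section 3.2 finds the moves supplied by the chain, and Section 3.3 builds the others from them.

An event is *negligible* if its probability is $\lesssim\eta/N$. By Markov's inequality, for any fixed $C$ it is negligible that the heavy mass of $A_{t-2}$, $A_{t-1}$ or $A_t$ exceeds $n/L^C$.

### 3.1 Cheap families

A *rule* with finite support $S$ is a division of $\mathbb Z_{\ge0}^S$ into *cells*, on each of which the mass $\sum_{l\in S}la_l$ is constant. To *restrict* a rule to a union of cells means to break its other cells into singletons. We may enlarge the support before restricting.

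Rules with disjoint supports define a product division $R$ of $\mathcal P_n$, in which all other coordinates are held fixed. For any division $R$, let $\bar\mu(a)$ be the average of $\mu$ over the cell $R(a)$. The *deficit* of $R$ is
$$\Delta(R)=\sum_a\mu(a)\log\frac{\mu(a)}{\bar\mu(a)}=\sum_a\bar\mu(a)\,\psi\Big(\frac{\mu(a)}{\bar\mu(a)}\Big),\qquad\psi(u)=u\log u-u+1.$$
By tensorization of entropy, the deficit is subadditive over collections of rules with disjoint supports. If $R'$ refines $R$, the chain rule gives
$$\Delta(R')\le\Delta(R)\le\Delta(R')+\mathbb E\log\frac{|R(A_t)|}{|R'(A_t)|}.\tag{4}$$
For $H\ge2$ we have the elementary inequalities
$$\max\{(\sqrt u-1)^2,\ u(\log u-2)_+\}\le\psi(u)\le4H(\sqrt u-1)^2+u(\log u-H)_+.\tag{5}$$

**Definition 1.** A family of sets of lengths is *sparse* if all the lengths are $\lesssim N$, each set has size $\lesssim1$, and each length lies in $\lesssim1$ sets. A family of rules is *cheap* if its supports are sparse and every subfamily with disjoint supports has deficit $\lesssim\eta$.

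A sparse family splits into $\lesssim1$ subfamilies with disjoint supports. So cheapness does not depend on the declared supports, as long as they are sparse.

We often let each member of a sparse family choose $\lesssim1$ auxiliary lengths independently. If each length is chosen $\lesssim1$ times on average, Chernoff's bound shows that the result is sparse with overwhelming probability.

Let $[l]$ be the vector representing one row of length $l$. A non-zero integer vector $v$ of mass zero has two rules, whose non-singleton cells are the alternate pairs $\{a,a+v\}$ along each line in direction $v$. A family of vectors is cheap if the family of their rules is cheap. By part (a) below, it does not matter how the two sets of pairs on each line are assigned to the two rules.

**Lemma 4.**

*(a) Let $(R_i)$ be sparse and $(R_{ij})$ be cheap, with $\lesssim1$ indices $j$ for each $i$, and with the support of $R_{ij}$ inside that of $R_i$. Suppose that, under the uniform law on each cell of $R_i$ of mass at most $n$, every function $f$ satisfies*
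$$\operatorname{Var}f\lesssim\sum_j\mathbb E\operatorname{Var}(f\mid R_{ij}).$$
*Then $(R_i)$ is cheap. In particular, this holds if each cell has $\lesssim1$ elements and is connected by the $R_{ij}$.*

*(b) Let $v_i=v_{i1}+\dots+v_{im}$, where $m\lesssim1$ and $(v_{ij})$ is cheap. Restrict the rules of $v_i$ to the pairs $\{a,a+v_i\}$ for which every partial sum $a+v_{i1}+\dots+v_{ij}$ is non-negative. The restricted rules are cheap.*

### 3.2 Moves supplied by the chain

A step of $P$ can merge equal rows.

**Lemma 5.** *Let $(l_i)$ be a list in which each integer occurs $\lesssim1$ times. Let $p_i\ge2$ be independent random integers with $p_il_i\lesssim N$ and $\mathbb P(p_i=p)\lesssim1/p$. With probability at least $0.9$, the vectors $[p_il_i]-p_i[l_i]$ are cheap. This holds for every $t\ge0$, even with $\epsilon_t$ in place of $\eta$.*

In particular the conclusion holds for deterministic $p_i\lesssim1$. The next lemma collects some properties of a partition that has just been updated.

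**Lemma 6.** *Fix an absolute constant $j\ge3$.*

*(a) Outside a negligible event, each of $a=A_{t-1}$ and $a=A_t$ has at least $N/L^{3j+6}$ lengths $l$ with*
$$N/(4L)\le l\le NL,\qquad2\le a_l\le4L^2,\qquad F_a(l)\le3N/L^j.$$

*(b) With overwhelming probability, the non-heavy piles of $A_{t-1}$ produce at most $L^3/2$ rows of any one length $h\ge N/(4L)$.*

*(c) The expected number of $y\le N/L^2$ such that $A_t$ has no row with length in $[y,y+L^3)$ is $\lesssim\eta$.*

Because of the reflection, the previous step could merge two tall *columns* of $A_t$. Such a merger shortens all long rows by one, and so changes which rows can be merged or split. Put
$$K=L^{102},\qquad\Lambda=\lfloor N/(K^4L^{50})\rfloor,\qquad r_s(l)=[2l-s]-2[l],\qquad e_m=[m]-[m-1].$$

**Lemma 7.** *Every sparse family of vectors $r_s(l)-r_s(l')$, with $s\in\{0,1,2\}$ and $l,l'\ge\Lambda/L^3$, is cheap.*

**Example 1.** A single row of prime length $2l-1$ is almost frozen under $P$. The vector $-r_1(l)$ splits it into two rows of length $l$, and $r_0(l)$ joins these into a row of length $2l$. The net change is $e_{2l}$. The opposite moves at $l'$ supply the extra square.

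### 3.3 Generating all moves

The paths used below borrow rows and return them. The rows need not be present at the start.

**Lemma 8.** *Let $(R_i)$ be a sparse family of rules with supports of size at most $K$. Let $(C_i)$ be a sparse family of subsets of $[\Lambda/L^2,\Lambda L]$ of size at most $K$, with $C_i$ disjoint from the support of $R_i$. Suppose the $R_i$ are cheap when restricted to the states with $a_x\ge K$ for all $x\in C_i$. Then they are cheap.*

*For the rules of a vector with an entry $\pm1$, disjointness is not needed. The condition is then imposed on the coordinatewise minimum of each pair.*

The following lemma derives addition of lengths from multiplication by small integers and changes by one. For real $x$, write $[x]$ for $[\lfloor x\rfloor]$.

**Lemma 9.** *For each $\rho\in[1/40,22]$ there is a set $Z(\rho)$ of $O(\log n)$ numbers in $[L^{-3/2},L^{1/2}]$, piecewise constant in $\rho$, with the following property. For every $x\in[\Lambda,40\Lambda]$, the vector*
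$$[x]+[\rho x]-[(1+\rho)x]$$
*is a sum of at most $L^5$ vectors of the forms $\pm e_m$ and $\pm([pl]-p[l])$ with $p\le4L$. All lengths used are within $O(L)$ of $xZ(\rho)$.*

**Lemma 10.** *A sparse family of mass-zero vectors $v$ is cheap if each is supported on at most $K$ lengths in $[1,NL]$ and satisfies $l|v_l|\lesssim N$ for all $l$.*

**Lemma 11.** *Let $S_i\subseteq[1,NL]$ be disjoint sets of size at most $K/2$. The rules whose cells consist of all states on $S_i$ with a given mass are cheap.*

Appendix A.9 deduces Proposition 3 from Lemma 11 by enlarging the sets $S_i$ in a bounded number of stages.

## 4 Heavy piles

A pile with mass of order $n$ can account for relative entropy of order $N$, yet it splits into only about $\log n$ blocks. Its effect must therefore be followed over many steps. Put $T=NL^3$.

**Proposition 12.** *For $t\ge s=\lceil\log^3n\rceil$, we have $m_t(T)\lesssim N(1+D_{t-s}-D_{t+s})$.*

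### 4.1 The number of heavy piles

The entropy loss controls the number of heavy piles directly.

**Lemma 13.** *For $t\ge s=\lceil\log^2n\rceil$, we have $g_t\lesssim1+D_{t-s}-D_{t+1}$.*

It remains to show that a large heavy mass soon produces many heavy piles.

### 4.2 The mass of heavy piles

Put $\sigma=n^{c/20}$, with $c$ as in (3), and $s_0=(\log n)^{1/10}$. Let $G(a)$ be the number of heavy piles of $a$. Let $V(a)$ be the total size of the columns of $a$ with height above $NL$.

**Definition 2.** A *load* on $a$ is a vector $w$ such that, for each $l$, either $w_l=0$ or
$$T\le w_l\le\min\{la_l,\ \sigma F_a(l)\}.$$

Since $lF_a(l)\le n$, every $l$ with $w_l>0$ satisfies
$$l\le N\qquad\text{and}\qquad lw_l\le\sigma V(a).\tag{6}$$

A load can be passed through one step so that its total is nearly preserved while its entries shrink.

**Lemma 14.** *Let $w$ be a load on $a$, let $b$ be drawn from $P(a,\cdot)$, and let $a'$ be the transpose of $b$. There is a random load $w'$ on $a'$ with $\mathbb E\|w'\|_2^2\le0.81\|w\|_2^2$ and*
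$$\mathbb E\|w'\|_1\ge(1-\log^{-2}n)\|w\|_1-s_0\|w\|_2-V(a)/\sigma-TG(a)\log^2n.$$

Proposition 12 is obtained by iterating Lemma 14 in Appendix A.12.

## 5 The mixing time

*Proof of Theorem 1.* Take $L=\lceil n^\delta\rceil$. Apply Proposition 12 with $L$ and Proposition 3 with $L^3$. There is an absolute constant $C$ such that, for $t\ge s=\lceil\log^3n\rceil+2$,
$$D_{t+s}\le D_t\le L^C(1+D_{t-s}-D_{t+s}).$$
So $D_t-L^C$ contracts by a factor $L^C/(L^C+1)$ every $2s$ steps. Since $D_0\le3N$, there is a time $t_1\le L^{C+1}$, independent of the start, with $D_{t_1}\le L^{C+1}$.

The positive part of the log-density of $A_{t_1}$ with respect to $\pi$ has mean at most $D_{t_1}+1$. After conditioning on an event of probability at least $19/20$, the density is therefore at most $\exp(L^{C+2})$. Restart the chain from this conditioned law. The density bound persists because $\pi$ is stationary.

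Put $L'=L^{C+3}$. By (1), the restarted chain has $m_u(NL')\le1/n$ for all $u$. Proposition 3, applied with $L'$, gives an absolute constant $C'$ such that
$$D_{t+1}\le L^{C'}(D_{t-1}-D_{t+1}+2/n).$$
After $L^{C'+1}$ further steps the relative entropy is $o(1)$. By Pinsker's inequality, the original chain is then within $1/20+o(1)$ of $\pi$. The constants $C$ and $C'$ do not depend on $\delta$, so taking $\delta$ small proves the theorem for large $n$. The remaining values of $n$ are absorbed in $C_\varepsilon$. ∎

## 6 Conclusion

The proof explains why transposition helps. Under $P$ alone, the fate of a row is governed by the divisors of its length. After reflection, merging a single pair of columns changes the lengths of all the long rows at once, and two such mergers remove every arithmetic obstruction.

The mixing time does tend to infinity. Starting from $1^n$, the expected number of distinct parts after $t$ steps is at most $(2\log n)^t$. At most $(n+1)^{2k}$ partitions have $k$ or fewer distinct parts. It follows that $t_{\rm mix}\ge(1/2-o(1))\log n/\log\log n$.

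The exact order remains open. The constants in Theorem 1 are too large to guide a practical choice of run length.

## Appendix A Proofs

### A.1 Proof of Lemma 4

(a) The logarithm of the size of a cell is $\lesssim1$. By (5), every $f\ge0$ on the cell satisfies
$$\operatorname{Ent}f\lesssim\mathbb E(\sqrt f-\sqrt{\mathbb Ef})^2\le2\operatorname{Var}\sqrt f\lesssim\sum_j\mathbb E\operatorname{Ent}(f\mid R_{ij}).$$
Add trivial rules so that $j$ always runs from $1$ to $m$. Let $X_i$ be a random element of the cell, and let $Y_{ij}$ be its $R_{ij}$-cell. Write $D(\cdot)$ for relative entropy with respect to the law induced by uniform measure. The inequality says that
$$\sum_jD(Y_{ij})\le(m-\kappa)D(X_i),\qquad1/\kappa\lesssim1.$$

Now take any joint law of $X=(X_i)$ on a product of cells. The chain rule and convexity give
$$D((Y_{ij})_i)\le\sum_iD(Y_{ij}\mid X_1,\dots,X_{i-1}).$$
Summing over $j$ gives $\sum_jD((Y_{ij})_i)\le(m-\kappa)D(X)$. Averaging over product cells and using (4) gives
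$$\kappa\,\Delta\Big(\prod_iR_i\Big)\le\sum_j\Delta\Big(\prod_iR_{ij}\Big)\lesssim\eta.$$

(b) A path meets at most $(m+1)^2$ of its translates. So the non-negative translates can be colored with $(m+1)^2+1$ colors, with paths of one color disjoint. For each color, the rules having these paths as cells are cheap by (a). Refine each path to its pair of endpoints, and combine the colors using (a) again. ∎

### A.2 Proof of Lemma 5

Split the list into $\lesssim1$ lists, each consisting of distinct lengths from one dyadic range. Color a pair $(l,p)$ by the rank of $l$ among the divisors of $pl$. There are $n^{o(1)}$ colors. For one list and one color, the sets
$$S_l=\{l\}\cup\{pl\le n:\ p\ge2,\ (l,p)\text{ has that color}\}$$
are disjoint. Fix one of the two rules for each vector $[pl]-p[l]$.

Let $a$ be a state on $S_l$, and let $\nu$ be the law of the rows it produces. If $a$ is a singleton for the rule of $p$, put $\nu_p=\nu$. Otherwise its cell is $\{a^\circ+p[l],\,a^\circ+[pl]\}$. In that case let $\nu_p$ be the law of the output of $a^\circ$ together with one extra row of length $pl$, conditioned on piles $l$ and $pl$ of $a^\circ$ having at most $\log^2n$ blocks each. This law depends only on the cell.

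For those $p$ with $a=a^\circ+p[l]$, apply the cycle formula to a $p$-cycle in pile $l$ that draws $d=1$. Each outcome is counted at most $\log^2n+1$ times in total, so the sum of $\nu_p/p$ over these $p$ is at most $(4\log^3n)\nu$. If $a=a^\circ+[pl]$, the same argument with a fixed point of pile $pl$ gives $\nu_p\le(4\log^3n)\nu$. Therefore
$$\sum_p\frac{\nu_p}{p\log^5n}\le\nu.\tag{7}$$

By (7), a step of $P$ can be generated as follows. Independently of the state, each $l$ chooses $p$ with probability $1/(p\log^5n)$, or makes no choice. Let $R$ be the product of the chosen rules. The output is then drawn from a law depending only on $R$ and $R(A_t)$. Data processing gives $D_{t+1}\le D_t-\mathbb E\Delta(R)$.

Now assign each index $i$ independently to one of $L^C$ classes. If $C$ is large enough, then within a fixed list, color and class, each $l$ uses $p$ with probability at most $1/(p\log^5n)$. By coupling and (4), the expected deficit of this collection is at most $\epsilon_t$. There are $\lesssim1$ collections. Markov's inequality and subadditivity finish the proof, and sparsity follows from the divisor bound. ∎

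### A.3 Proof of Lemma 6

Let $\kappa_l$ be the expected number of blocks of a non-heavy pile $l$ that produce rows of length $h$. Such a block has $l=kd$ and $\lambda=h/k$ for some $k\mid h$. The pair $(k,d)$ contributes at most $\phi(k)/(hd)$, and it must satisfy $hd\le NL$. Hence
$$\sum_l\kappa_l\le\sum_{d\le NL/h}\frac1d,\qquad\kappa_l\le\sum_{k\mid\gcd(l,h)}\frac{k\phi(k)}{hl}.\tag{8}$$
The second bound is at most $1/2$ if $l\ne h$, and at most $3/4$ if $l=h$ is even.

(a) Put $\rho=N/L^j$ and let $h\in[\rho,2\rho]$ be even. The probability that no non-heavy pile produces length $h$ is at least
$$\prod_l(1-\kappa_l)\ge e^{-2\sum\kappa_l}\ge e^{-2}L^{-2j-2}.$$
Condition on every pile having at most $\log^2n$ blocks. The piles remain independent, so the bounded differences inequality concentrates the number of these missing $h$ to within $N^{2/3}$. Each heavy pile fills at most $\log^2n$ lengths. Thus, outside a negligible event, the output misses at least $N/L^{3j+3}$ lengths in $[\rho,2\rho]$. For each missing $h$, rows $h$ and $h+1$ of the transpose $a$ are equal.

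The non-heavy piles of $a$ with $l<N/(4L)$ hold mass at most $n/4$, and non-heavy piles have $l\le NL$. So if the heavy mass $M$ is at most $n/4$, then
$$F_a(N/(4L))\ge N/(2L).\tag{9}$$
The equal rows just found therefore have length at least $N/(4L)$. At most $4LM/N$ of them lie in heavy piles. The others lie in piles of at most $4L^2$ rows. This proves (a).

(b) By (8) and the cycle formula, the number of blocks from non-heavy piles producing length $h$ has $k$th factorial moment at most $(2\log n)^k$. It is therefore at most $\log^2n$ with overwhelming probability. Each such block gives $d\le NL/h\le4L^2$ rows.

(c) Assume (9) for $A_t$ and the conclusion of (b). A position $y$ as in (c) lies in a run of more than $L^3$ equal columns, of height at least $N/(2L)$. At least half of these columns came from heavy piles of $A_{t-1}$. So the number of such $y$ is at most $4L/N$ times the heavy mass of $A_{t-1}$. The excluded negligible event contributes $\lesssim\eta$. ∎

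### A.4 Proof of Lemma 7

The case $s=0$ follows from Lemmas 4(b) and 5. By subadditivity we may fix $s\in\{1,2\}$. Let $R$ be the product of a subfamily of the rules with disjoint supports, and put $x_0=\Lambda/L^3$.

*Finding tall columns.* Choose an absolute $j$ with $\rho=N/L^j\le x_0/L^{10}$. Call the lengths given by Lemma 6(a) for $A_{t-1}$ *doubled*. We claim that, outside a negligible event, every doubled $l$ has $F_{B_{t-1}}(l)\le x_0/4$.

If this fails, Lemma 6(b) shows that, apart from a negligible event, the following event $\mathcal E$ occurs. For some $l$, the partition $B_{t-1}$ has at least $x_0/(4L^3)$ distinct lengths $\ge l$, while $F_{A_{t-1}}(l)\le3\rho$.

In a step from $B_{t-1}$ to $A^*$, each of these piles independently gives a row of length $\ge l$ with probability at least $1/\log n$. So $\mathcal E$ has probability at most $e^{-2\rho}$ for the pair $(A^*,B_{t-1})$. Applying (2) with $Z=\rho\mathbf 1_{\mathcal E}$ proves the claim.

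In a doubled pile, the first two rows may both be fixed points that draw $d=1$. They may also form a 2-cycle that draws $d=1$. Thin these events to have probability exactly $L^{-5}$ each, and call them types I and II. Given either type, the rest of the pile behaves as a pile of $a_l-2$ rows.

A random list of $L^{3j+15}$ lengths in $[1,NL]$ contains at least $L^7$ doubled lengths, outside a negligible event. Fix a list with this property. Outside a negligible event, at least two lengths in the list are of type I.

Let $\omega$ range over the $s$-element subsets of the list. Let $E_\omega$ be the set of partitions having, for each $h\in\omega$, at least two columns of height $h$ and at most $x_0/4$ columns of height $\ge h$. On $E_\omega$, let $U_\omega$ replace two columns of height $h$ by one of height $2h$, for each $h\in\omega$. Put
$$\mu_\omega(a)=\mathbf 1_{E_\omega}(a)\,\mu(U_\omega a),\qquad\nu_\omega=\min(\mu,\mu_\omega).$$
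Exchanging the two types shows that, for $a\in E_\omega$,
$$\mathbb P(A_t=a,\ \text{all of }\omega\text{ has type I})\le\nu_\omega(a).$$
Hence the set where $\mu>2\sum_\omega\nu_\omega$ is negligible. Every other $a$ has an $\omega$ with $\mu(a)\lesssim\nu_\omega(a)$.

*Conjugating the moves.* The moves of $R$ involve only lengths $\ge x_0$ and preserve the number of rows. They therefore fix the first $\lfloor x_0\rfloor$ columns, and $E_\omega$ is a union of cells.

On $E_\omega$ we have $(U_\omega a)_{x-s}=a_x$ for $x\ge x_0$. So $U_\omega$ carries these cells bijectively onto cells for the vectors $r_0(l-s)-r_0(l'-s)$. By the case $s=0$,
$$\Delta_\omega:=\sum_a\mu_\omega\log(\mu_\omega/\bar\mu_\omega)\lesssim\eta.$$
We transfer this bound to $\mu$ by estimating the two terms on the right of (5), with $H=4\log n$.

*The quadratic term.* Let $\alpha$ and $\beta$ be the laws of $A_{t-1}$ and $B_{t-1}$. Squared Hellinger distance is at most relative entropy, so
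$$\sum_{a,b}P(b,a)\big(\sqrt{\alpha(a)}-\sqrt{\beta(b)}\big)^2\le\epsilon_{t-1}.$$
Fix $h$, and put $b'=b+r_0(h)$ when $b_h\ge2$. By (7) with $p=2$, the laws $P(b,\cdot)$ and $P(b',\cdot)$ have common mass at least $1/(2\log^5n)$. Consequently
$$\sum_{b:\,b_h\ge2}\big(\sqrt{\beta(b)}-\sqrt{\beta(b')}\big)^2\lesssim\epsilon_{t-1}.$$
Using this $s$ times gives $\sum_{E_\omega}(\sqrt\mu-\sqrt{\mu_\omega})^2\lesssim\eta$.

On a cell, $\sum(\sqrt\mu-\sqrt{\bar\mu})^2$ is at most twice the squared distance from $\sqrt\mu$ to any constant. Thus
$$\sum_{E_\omega}(\sqrt\mu-\sqrt{\bar\mu})^2\le4\sum_{E_\omega}(\sqrt\mu-\sqrt{\mu_\omega})^2+4\Delta_\omega\lesssim\eta.$$
The cells outside all the $E_\omega$ have negligible mass.

*The tail term.* Since $\log(\mu/\bar\mu)\le3N$, a negligible set contributes $\lesssim\eta$. Where $\mu\lesssim\nu_\omega$ we have $\mu/\bar\mu\le n\mu_\omega/\bar\nu_\omega$. By (5), the sum of $\mu(\log(\mu/\bar\mu)-H)_+$ over these states is
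$$\lesssim\sum\mu_\omega\Big(\log\frac{\mu_\omega}{\bar\mu_\omega}-2\Big)_++\sum\nu_\omega\Big(\log\frac{\bar\mu_\omega}{n^2\bar\nu_\omega}\Big)_+\le\Delta_\omega+n^{-2}.$$
There are $\lesssim1$ sets $\omega$, so $\Delta(R)\lesssim\eta$. ∎

### A.5 Proof of Lemma 8

*Zones.* For each $i$ and $x\in C_i$, choose $2KL^{37}$ even integers $p$, spaced at least $K$ apart, with $px\in[N/L^3,2N/L^3]$. Attach to each the *window* $[px,px+L^3)$. There are at least $K^4L^{45}$ candidates for $p$. So a greedy choice makes all the windows for $i$ disjoint from each other and from the support of $R_i$.

Also choose $L^{17}$ random *helpers* $h\in[N/(4L),NL]$. The *zone* of $x$ consists of $x$, its windows, and the lengths $h$ and $2h-1,\dots,2h+L^3$ for each helper. Condition on all these helper sets for $i$ being disjoint from each other and from the support of $R_i$. This event has probability $1-o(1)$.

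Call a state of a zone *supplied* if every window contains a row and two helpers have at least two rows each. By Lemma 6(a) with $j=3$ and Lemma 6(c), we can fix the helpers so that the zones are sparse and the expected number of unsupplied zones in $A_t$ is $\lesssim\eta$.

*Deposits.* Given $p$, a length $m$ in its window, and two helpers $h\ne h'$, perform the following moves.

1. Merge two rows of length $h$.
2. If $m$ is odd, apply $r_1(h')-r_1((m+1)/2)$ and then $r_0((m+1)/2)$. The row in the window now has even length.
3. Shorten this row two squares at a time until its length is $px$, while lengthening the row from step 1. Rows $2l$ and $2g$ become $2l-2$ and $2g+2$ through the moves $-r_0(l)$, $r_2(l)-r_2(g+1)$ and $r_0(g+1)$.
4. Split the row of length $px$ into $p$ rows of length $x$.

This path is non-negative whenever its endpoints are. By Lemmas 4(b), 5 and 7, the resulting *deposit* vectors are cheap.

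Call a state of the zone *poor* if $a_x<K$. Each poor supplied state leads by deposits to at least $2KL^{37}$ states, none of them poor. Each state arises from at most $L^3\cdot L^{34}$ poor states, because its value of $a_x$ determines $p$.

By Hall's theorem, we can assign $2K$ of these states to each poor supplied state, with no state assigned twice. Take the resulting stars as cells, and leave all other states as singletons. These *star rules* are cheap by Lemma 4(a).

*Removing the restriction.* Form the product of $R_i$ with its star rules. Restrict it to the cells in which no zone is both poor and unsupplied. On such a cell, let $X$ be the $R_i$-coordinate and $Y$ the vector of star coordinates. The event $\mathcal G$ that no zone is poor depends only on $Y$ and has probability at least $1-K/(2K+1)\ge1/2$.

Put $\bar f=\mathbb E(f\mid X)$. For each value of $Y$,
$$\operatorname{Var}\bar f\le2\operatorname{Var}(f\mid Y)+2\,\mathbb E\big((f-\bar f)^2\mid Y\big).$$
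Averaging over $\mathcal G$ gives
$$\operatorname{Var}f\le5\,\mathbb E\operatorname{Var}(f\mid X)+4\,\mathbb E\big[\mathbf 1_{\mathcal G}\operatorname{Var}(f\mid Y)\big].$$
The Efron–Stein inequality bounds the first term using the star rules. The second term belongs to the restricted rule in the hypothesis.

By Lemma 4(a) and refinement, the $R_i$ are cheap when restricted to the states with no poor unsupplied zone. By (4), removing this restriction costs $\lesssim1$ for each unsupplied zone, and hence $\lesssim\eta$ in total.

Finally, let $v$ have an entry $v_z=\pm1$. Define its two rules by the parity of $a^\circ_z$, where $a^\circ$ is the minimum of a pair. A paired state is specified by $a^\circ$ and a choice of endpoint. Deposits preserve the parity because $p$ is even. The same proof applies with the stars acting on $a^\circ$ and with $X$ the choice of endpoint. ∎

### A.6 Proof of Lemma 9

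*A dense set of products.* Let $\mathcal G$ be the set of products of $r$ numbers $\lambda/L$, with $\lambda$ an integer in $(L/4,4L]$. We claim that, for a large constant $r=r(\delta)$, this set meets every interval of length $1/N$ in $[1/50,50]$.

Let $\beta_1=\sum_\lambda\lambda^{-1}\delta_{\log(\lambda/L)}$, and let $\beta_0$ be Lebesgue measure on $(-\log4,\log4]$. We have $|\hat\beta_0(\theta)|\le\min(3,2/|\theta|)$. By (3), for large $r$,
$$\int_{|\theta|\le n^2}|\hat\beta_1^{\,r}-\hat\beta_0^{\,r}|\le rn^{-c}\int_{|\theta|\le n^2}(|\hat\beta_0|+n^{-c})^{r-1}=o(1).$$
Convolve $\beta_1^{*r}$ and $\beta_0^{*r}$ with a fixed smooth probability density rescaled to have support of length $1/n$. Frequencies above $n^2$ then contribute $o(1)$, so the two densities differ uniformly by $o(1)$. The second is bounded below on $[-5,5]$. This proves the claim.

*Expansions.* Write $v\equiv v'$ if $v-v'$ is a sum of $O(L^4)$ of the allowed vectors. For $p\le4L$, the relation $[pz]\equiv p[z]$ takes $O(L)$ vectors. Put $\vartheta=1+1/L$. Passing through $[z/L]$ gives, with $O(L^2)$ vectors each,
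$$(L+1)[z]\equiv L[\vartheta z],\qquad[\lambda z/L]\equiv(L+1-\lambda)[z]+(\lambda-L)[\vartheta z].\tag{10}$$

Let $u\in L^{-j}\mathbb Z$, with $j=O(1)$ and $|u|\le L$. Then $u=h(\vartheta)$ for an integer polynomial $h$ of degree at most $j$ with coefficients $O(L)$. To find it, choose $h_j\in[0,L)$ with $u-h_j\vartheta^j\in L^{1-j}\mathbb Z$, and continue downwards. Define
$$\langle u,z\rangle=\sum_ih_i[\vartheta^iz].$$

Suppose an integer polynomial of bounded degree, with coefficients $O(L^2)$, vanishes at $\vartheta$. By Gauss's lemma it is $LX-(L+1)$ times an integer polynomial, whose coefficients are also $O(L^2)$. The first relation in (10) shows that the corresponding vector is $\equiv0$. So $\langle u,z\rangle$ is well defined and additive in $u$, up to $\equiv$.

The second relation in (10) now gives $\langle u,\lambda z/L\rangle\equiv\langle u\lambda/L,z\rangle$. Using this $r$ times,
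$$\langle u,\gamma x\rangle\equiv\langle u\gamma,x\rangle\qquad(\gamma\in\mathcal G,\ u\in L^{-r}\mathbb Z,\ u=O(\log n)).$$
Let $\mathcal D$ be the set of differences $\gamma-\gamma'$ of absolute value at most $3/N$. For such a pair $|\gamma x-\gamma'x|\le1$, so the vectors $e_m$ give $\langle u,\gamma x\rangle\equiv\langle u,\gamma'x\rangle$. Thus
$$\langle ud,x\rangle\equiv0\qquad(d\in\mathcal D).\tag{11}$$

*Addition.* Choose $\gamma_1,\gamma_2\in\mathcal G$ nearest to $\rho$ and $1+\rho$. Then
$$[x]+[\rho x]-[(1+\rho)x]\equiv\langle u,x\rangle,\qquad u=1+\gamma_1-\gamma_2,\quad|u|\le2/N.$$
By density, the group generated by $\mathcal D$ contains all differences of elements of $\mathcal G\cap[1/50,50]$. Since $1,2\in\mathcal G$, it contains $1$, and hence $u$.

Choose $d_0\in\mathcal D\cap[1/N,3/N]$. The subgroup $d_0\mathbb Z$ has index at most $L^r$ in $L^{-r}\mathbb Z$, and each new generator at least halves the index. So $u=\sum_{i=0}^ku_id_i$, with $d_i\in\mathcal D$, integers $u_i$, and $k=O(\log n)$.

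For each $i\ge1$, replace $(u_i,u_0)$ by $(u_i-td_0,\,u_0+td_i)$, with the integer $t$ chosen to make $|u_i|\le1$. The sum is unchanged, the coefficients lie in $L^{-r}\mathbb Z$, and now $|u_0|\le2+3k$. Additivity and (11) reduce $\langle u,x\rangle$ to zero with $O(L^4\log n)$ vectors.

The construction uses $O(\log n)$ multiples of $x$, with multipliers between constant multiples of $1/L$ and $1$. These depend only on $\gamma_1$ and $\gamma_2$, and they form $Z(\rho)$. ∎

### A.7 Proof of Lemma 10

*Step 1: sparse families of vectors $e_m-e_{m'}$, with $m,m'\ge\Lambda/L^2$, are cheap.*

For $s\in\{0,1\}$ we have $e_{2l-s}=r_s(l)-r_{s+1}(l)$. So if $m$ and $m'$ have the same parity, then $e_m-e_{m'}$ is a difference of two vectors from Lemma 7. For even $z$, the two parities are linked by
$$e_{2z}-e_{2z-1}=2(e_{2z}-e_z)-r_0(z)+r_0(z-1).$$

For each member of the family choose a random even $z\in[\Lambda,2\Lambda]$. Write
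$$e_m-e_{m'}=(e_m-e_y)+(e_y-e_{y'})+(e_{y'}-e_{m'}),$$
where $y,y'\in\{2z-1,2z\}$ have the parities of $m,m'$. In the first and last terms, split the row being changed before merging its halves. The path then borrows only $O(1)$ rows, at $O(1)$ lengths near $z/2$, $z$ and $2z$. Lemmas 4(b) and 8 apply.

*Step 2: sparse families of vectors $v(x,y)=[x]+[y]-[x+y]$, with integers $x,y\in[\Lambda,20\Lambda]$, are cheap.*

For each member choose a uniform real $z\in[\Lambda,2\Lambda]$. Apply Lemma 9 to the three terms of
$$v(x,y)=v(y,z)+v(x,y+z)-v(x+y,z).$$
In each term the first argument lies in the original support, and the ratio $\rho$ has bounded density. For fixed $\rho$, a given length is within $O(L)$ of $x'Z(\rho)$ for $\lesssim1$ integers $x'$. Integrating over $\rho$, each length is used $\lesssim1$ times on average. We may therefore fix choices for which the steps are sparse.

The total mass is zero, so the terms $\pm e_m$ can be paired as in Step 1. There are at most $3L^5$ steps, with entries at most $4L$. Thus $K$ rows at each length used keep the path non-negative. Lemmas 4(b), 5 and 8 apply.

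*Step 3: general vectors.*

For each $v$, choose uniform integers $z\in[\Lambda,2\Lambda]$ and $y\in[10\Lambda,11\Lambda]$, with $y$ outside the support of $v$. Use a row of length $y$ as a *carrier*. Feed the negative part of $v$ into it by the following operations.

- For a row of length $m>\Lambda$, put $p=\lfloor m/\Lambda\rfloor$. Move $m\bmod p$ squares to the carrier, one at a time. Split the row into $p$ equal rows, whose lengths lie in $[\Lambda,2\Lambda]$. Join these to the carrier one at a time.
- For a group of $k\le\Lambda/l$ rows of length $l\le\Lambda$, choose a uniform integer $p\in[2\Lambda/l,4\Lambda/l]$. Cut a row of length $pl$ from the carrier and split it into $p$ rows. Merge these with the group, and join the resulting row to the carrier.

After each addition to the carrier, cut off rows of length $z$ until its length lies in $[y,y+z)$.

There are $\lesssim1$ steps. The final carrier and the number of rows cut off depend only on the mass fed in. So the positive part of $v$ leads to the same final state. Reversing that second path gives a path from $a$ to $a+v$, which is non-negative if $a_y\ge1$.

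The lengths used are $z$, $\lesssim1$ translates of $y$, and lengths of the forms $m-i$ with $i<p$, $\lfloor m/p\rfloor$, or multiples of $l$. A given integer arises in these last three ways from $\lesssim1$ lengths $m$ or $l$. The steps are therefore sparse with overwhelming probability.

Lemma 5 applies to the random multipliers $p$ and, separately, to $p+k$. With Steps 1 and 2, some choice makes all the steps cheap. Lemmas 4(b) and 8 finish the proof. ∎

### A.8 Proof of Lemma 11

We use two known results.

- Morris and Sinclair (2004) proved that the lazy single-flip walk on $\{\xi\in\{0,1\}^d:\sum\omega_i\xi_i\le W\}$ mixes in $O(d^{9/2+\varepsilon})$ steps, uniformly in the positive weights $\omega_i$ and in $W\ge0$. In particular, its relaxation time is $O(d^5)$.
- By Dickman's theorem (1930), a proportion of the integers in $[\Lambda,2\Lambda]$ that is bounded below in terms of $\delta$ have no prime factor above $L$.

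For each $S=S_i$ choose such an integer $x\notin S$ at random. By merging factors, write $x=y_1\cdots y_J$ with $2\le y_j\le L$ and $J=O(1)$. Put $u_j=y_1\cdots y_{j-1}$. Choose random $z_j\in[\Lambda,2\Lambda]$ so that the lengths $z_j$ and $z_j+u_j$ are all distinct and avoid $S\cup\{x\}$. Fix choices that are sparse.

Define the digit $b_j=a_{z_j+u_j}\bmod y_j$. We change it by moving rows between lengths $z_j$ and $z_j+u_j$, keeping $\lfloor a_{z_j+u_j}/y_j\rfloor$ fixed. All $y_j$ values are available if $a_{z_j}+b_j\ge y_j-1$, and this condition is preserved. The quantity
$$\mathsf r=xa_x+\sum_jb_ju_j$$
then represents each non-negative integer exactly once.

Consider the rule that lets $(a_l)_{l\in S}$ and $\mathsf r$ vary with $W=\mathsf r+\sum_{l\in S}la_l$ fixed. Restrict it to cells where all digit values are available and $W\le2KNL$. A cell is in bijection with $\{(a_l)_{l\in S}:\sum la_l\le W\}$. Writing each $a_l$ in binary makes this a knapsack set with $O(K\log n)$ items.

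Flipping a given bit adds or subtracts one of at most $2^J$ vectors, according to the carries in $\mathsf r$. These vectors are cheap by Lemma 10. The Morris–Sinclair bound and Lemma 4(a) show that our rules are cheap.

By refinement, resampling $S$ is cheap on the states where all $a_{z_j}\ge K$ and $S\cup\{x\}$ has mass at most $KNL$. Lemma 8 removes the first condition. The second fails only if $S\cup\{x\}$ contains a heavy pile. By (4), removing it costs $\lesssim g_t\le\eta$. ∎

### A.9 Proof of Proposition 3

Choose $J=O(1)$ with $L^{100}\le NL^{1-J}<L^{101}$. Give each length $l\le NL$ an independent uniform label in $\{1,\dots,L\}^{J+1}$. The lengths whose labels share their first $j$ letters form a *class* of level $j$.

Two partitions lie in the same cell of $R_j$ if they have identical heavy piles and equal masses in every class of level $j$. Let $\Delta_j$ be the average of $\Delta(R_j)$ over the labels. Classes of level $J$ have size at most $K/2$ with overwhelming probability, so Lemma 11 gives $\Delta_J\lesssim\eta$. We show that
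$$\Delta_j\le O(\Delta_{j+1})+L^C\eta\qquad(0\le j<J)\tag{12}$$
with $C$ absolute.

*Independent multiplicities.* Fix a cell of $R_0$, with heavy mass $M$ and set of heavy lengths $\mathcal B$. The cells with $M>n/L^{10}$ are negligible, so assume $M\le n/L^{10}$.

For $l\le NL$ outside $\mathcal B$, let the $a_l\in[0,NL/l]$ be independent, with weights $e^{-\beta la_l}$. Choose $\beta\in[1/N,2/N]$ so that the mean total mass is $n-M$. This is possible because the means at the two endpoints are $(\pi^2/6+o(1))n$ and $(\pi^2/24+o(1))n$. Given the masses of the classes, this law is uniform.

The next two letters divide a class of level $j$ into an $L\times L$ array of *boxes*, each of expected size $k=NL^{-j-1}\ge L^{99}$. Let $\tau^2\asymp N^2k/L$ be the variance of the mass of a box, averaged over the labels. Each summand is at most $NL\le L^{-47}\tau$.

By Bernstein's inequality, with overwhelming probability every box has variance $\tau^2(1+O(L^{-40}))$. We claim that, again with overwhelming probability over the labels, the mass $W$ of every box satisfies
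$$\mathbb P(W=\mathbb EW+z)=\frac{1+O(L^{-3})}{\sqrt{2\pi}\,\tau}\,e^{-z^2/2\tau^2}\qquad(|z|\le L^5\tau,\ \mathbb EW+z\in\mathbb Z).\tag{13}$$

To prove this, change $\beta$ by $O(L^5/\tau)$ so that the mean moves by $z$. This multiplies the variance by $1+O(L^{-40})$ and contributes the factor $\exp(-z^2/2\tau^2+O(L^{-30}))$. Now use Fourier inversion at the new mean.

For $|\theta|\le c_0/(NL)$, with $c_0$ a small constant, the logarithm of the centered characteristic function is
$$-\tfrac12\tau^2\theta^2\big(1+O(L^{-40}+|\theta|NL)\big).$$
For the other $\theta\in[-\pi,\pi]$, its modulus is at most $\exp(-c_1\sum(1-\cos l\theta))$, where the sum is over the lengths of the box in $[N,2N]\setminus\mathcal B$. Over all of $[N,2N]\setminus\mathcal B$ this sum is at least a constant times $N/L^2$. Chernoff's bound on a grid of mesh $n^{-2}$ shows that, within each box, it is at least a constant times $k/L^3$ for all these $\theta$. This proves (13).

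Bernstein's inequality also gives $\mathbb P(|W-\mathbb EW|>L^5\tau)\le e^{-L^{10}/4}$.

*Two margins.* Call a margin of the array of box masses *admissible* if each entry is within $L^3\tau$ of its mean. Fix the mass of the class. Let $\mathbf r$ and $\mathbf c$ be the deviations of admissible row and column margins with that total.

Sum (13) over the integer arrays with these margins. The arrays form a coset of the lattice of zero-margin matrices. This lattice has dimension less than $L^2$ and a basis of vectors of length $2$, so its non-zero dual vectors have length at least $1/2$. Since $\tau\ge N$, Poisson summation shows that the probability of the margins is
$$(1+o(1))\,C_0\exp\Big(-\frac{|\mathbf r|^2+|\mathbf c|^2}{2L\tau^2}\Big),$$
with $C_0$ independent of $\mathbf r$ and $\mathbf c$. This expression is at least $e^{-L^7}$, so the arrays outside the range of (13) do not affect it.

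Restrict the cell of the class to the states with both margins admissible. Reweighting its uniform law by a factor $1+o(1)$ makes $\mathbf r$ and $\mathbf c$ independent. For independent margins,
$$\operatorname{Ent}f\le\mathbb E\operatorname{Ent}(f\mid\mathbf r)+\mathbb E\operatorname{Ent}(f\mid\mathbf c).$$
A bounded reweighting changes each of these terms by a bounded factor (Holley and Stroock 1987). So the inequality holds for the uniform law up to a constant, and it tensorizes over the classes as in A.1. Each of the two resulting divisions refines one distributed as $R_{j+1}$.

For any fixed partition in the $R_0$-cell, Bernstein's inequality over the labels shows that every margin entry deviates by $O(NL\sqrt{kL}\log n)<L^3\tau$ with overwhelming probability. By (4), the restriction costs $n^{-\omega(1)}$ on average. This proves (12), and hence $\Delta_0\lesssim\eta$.

*The size of an $R_0$-cell.* By (4),
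$$D_t\le\Delta_0+\mathbb E\log\big(|\mathcal P_n|/|R_0(A_t)|\big).$$
By (1), the logarithm is $n^{-\omega(1)}$ if $M=0$, and it is at most $3N\lesssim M/N$ if $M>n/L^{10}$.

In the remaining case, take any partition whose piles all have mass at most $NL/2$. At least half of all partitions qualify. Modify it as follows.

1. Overwrite the lengths in $\mathcal B$ with the given heavy piles. The mass is now in $[n,n+M]$.
2. Delete piles outside $\mathcal B$ of length at least $N/(4L)$ until the mass is first at most $n-NL/4$.
3. Restore the mass to $n$ with two rows of distinct lengths, both at most $NL/2$ and outside $\mathcal B$.

The result lies in the given $R_0$-cell, and $\lesssim M/N$ coordinates have changed. Each changed coordinate can be recorded in at most $(n+1)^2$ ways. So the logarithm is $\lesssim M/N$ in this case too, and $D_t\lesssim\eta$. ∎

### A.10 Proof of Lemma 13

Let $h_t$ be the expected number of rows of $A_t$ of length at least $NL/4$. For $l\le NL/4$ choose a uniform integer $p_l\in[NL/(2l),NL/l]$. Fix a choice for which Lemma 5 holds.

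The vectors $[p_ll]-p_l[l]$ split into $n^{o(1)}$ families with disjoint supports. For each vector, use the rule that pairs an even value of $a_{p_ll}$ with the next odd value. If pile $l$ is heavy then $a_l\ge p_l$, so the state lies in a pair.

In one family, let $Z_0$ and $Z_1$ count the pairs in which the state is at the even and the odd end. Since $e^{1/2}+e^{-3/2}<2$, the variational formula for entropy on each cell gives $\mathbb E(Z_0-3Z_1)\le2\Delta\lesssim\epsilon_t$. Also $\mathbb EZ_1\le h_t$. Hence
$$g_t\le L^C\epsilon_t+n^{o(1)}h_t.$$

Next, $h_{t+1}$ is the expected number of columns of $B_t$ with height at least $NL/4$. A block from a non-heavy pile adds at most $N$ to the height of column $L$, and $n^{o(1)}$ on average. With overwhelming probability there are at most $2N\log^2n$ blocks. By Chernoff's bound, their total contribution is then at most $NL/8$ with overwhelming probability.

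On this event, each tall column after the first $L$ has height at most twice the number of rows produced by heavy piles. There are at most $4N/L$ tall columns, so those after the first $L$ have expected total size at most $n^{o(1)}g_tN/L$. Therefore
$$h_{t+1}\le L+1+n^{o(1)}g_t/L^2.$$
Together the two bounds give $g_{t+1}\le L^C(1+\epsilon_{t+1})+g_t/2$. Iterate, using $g_t\le2N$. ∎

### A.11 Proof of Lemma 14

Round each non-zero $w_l$ down to a power of $1+\log^{-3}n$, and put $d_0=\sigma^{1/4}$. *Track* a block of pile $l$ if its mass is at most $w_l$ and it draws $d\le d_0$. By the cycle formula, (6) and the divisor bound, the expected tracked mass is $(1-O(\log^{-3}n))\|w\|_1$.

Let $\Phi(y)$ be the number of tracked rows of length at least $y$, so that the tracked mass is $\sum_y\Phi(y)$. Let $\ell(y)$ be the position of column $y$ within its run of equal columns of $b$. Put
$$\mathcal S(y)=\{(l,d):d\mid l,\ d\le d_0,\ dy\le w_l\},\qquad\Gamma(y)=\sum_{\mathcal S(y)}q_{l,d},$$
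$$f_k(y)=\sum_{\mathcal S(y)}q_{l,d}\,d^k\Big(\log\frac{w_l}{dy}+L^{-2}\Big).$$
For $y\ge NL^2$, the cycle formula gives
$$\mathbb E\Phi\le f_1\le2\Gamma d_0\log n,\qquad\mathbb E\Phi^2\le f_1^2+f_2,\qquad\mathbb E\Phi^2\le(f_1+d_0)\,\mathbb E\Phi.\tag{14}$$

We discard five kinds of columns, and bound the expected tracked mass in each.

*(i) Columns $y<NL^2$.* There are at most $2\|w\|_1/T$ loaded piles, each producing $n^{o(1)}$ rows on average. The loss is at most $n^{o(1)}\|w\|_1/L$.

*(ii) Columns with $\Gamma(y)<s_0^2$.* Let $y_*$ be the first of these. Only pairs in $\mathcal S(y_*)$ contribute, so Cauchy–Schwarz bounds the loss by
$$\sum_{\mathcal S(y_*)}q_{l,d}w_l\le s_0\|w\|_2.$$

*(iii) Unfair columns.* Call a remaining $y$ *fair* if, for all $0\le s\le s_0$, the expected number of tracked blocks with row length in $[ye^{-s/\Gamma},y)$ is at least $0.9s-0.1$. We show that the unfair columns cost at most $V(a)/\sigma$.

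Because of the rounding, the remaining $y$ fall into at most $d_0\log^5n$ intervals on which $\mathcal S$ is constant, each contained in some $[Y,2Y]$. Fix one. Let $l_*$ be the largest $l$ appearing in $\mathcal S$. Then $\Gamma\le l_*\le N$, and $Yl_*\le\sigma V(a)$ by (6).

Split $\mathcal S$ into $O(d_0\log n)$ pieces according to $d$ and the dyadic range $(H,2H]$ containing $l$. For one piece put $X=Yd/(5H)\ge L$ and
$$\alpha=\sum_lq_{l,d}\,\delta_{\log(l/d)},\qquad\beta=\sum_{X<\lambda\le16X}\lambda^{-1}\delta_{\log\lambda}.$$
On $[\log(Y/2),\log y)$, the logarithms of the row lengths of the tracked blocks of this piece have intensity $\alpha*\beta$. If each $\beta$ is replaced by Lebesgue measure on $(\log X,\log16X]$, the sum over the pieces has constant density $\Gamma$ there.

Fix a smooth $0\le\chi\le1$, supported in $[0.001,0.099]$, with integral $0.095$. Put $\chi_\Gamma(u)=\chi(\Gamma u)$. Then
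$$\|\alpha*\chi_\Gamma\|_2^2\le\|\alpha*\chi_\Gamma\|_\infty\|\alpha*\chi_\Gamma\|_1=O(l_*/\Gamma).$$
Consider the total error made by the replacement, convolved with $\chi_\Gamma$. By Plancherel's theorem and (3), its squared $L^2$ norm is
$$O\big(d_0^2\,n^{-2c}\,(l_*/\Gamma)\log^2n\big).$$
The frequencies above $n^2$ are covered by the rapid decay of $\hat\chi$.

If $y$ is unfair, one of the first $10s_0$ consecutive intervals of length $1/(10\Gamma)$ below $\log y$ has intensity less than $0.09$. The smoothed error then exceeds $0.005$ in absolute value within distance $1/(8Y)$ of the right endpoint of that interval. By Chebyshev's inequality, the number of unfair $y$ is $O(s_0Y)$ times the squared norm above.

Multiply by the bound on $f_1$ in (14) and sum over the intervals. The loss is at most $\sigma^2n^{-2c+o(1)}V(a)\le V(a)/\sigma$.

*(iv) Fair columns with $\ell(y)>s_0y/\Gamma$.* If $\ell(y)>sy/\Gamma$, no row has length in $[ye^{-s/\Gamma},y)$. For $s\le s_0$, the expected number $\kappa$ of tracked blocks that one pile sends to this window is at most $s_0/\Gamma+O(L^{-2})=o(1)$. By the cycle formula, the pile sends none with probability at most $1-\kappa+\kappa^2/2$.

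The piles are independent. Even after excluding any two of them, the window is therefore missed with probability at most
$$h(s)=\min(1,e^{0.15-0.85s}),\qquad\text{where}\quad\int_0^\infty h<1.36.$$
Expanding $\Phi$ as a sum over piles gives
$$\mathbb E\big[\Phi(y)^k\,\mathbf 1\{\ell(y)>sy/\Gamma\}\big]\le h(s)\,\mathbb E\Phi(y)^k\qquad(k=1,2).\tag{15}$$
The loss is at most $h(s_0)\|w\|_1\le\|w\|_1\log^{-3}n$.

*(v) Columns with $\Phi(y)>\sigma\Gamma/s_0$.* By the last bound in (14), the loss is at most $\sigma^{-1/2}\|w\|_1$.

*The new load.* Each pile of $a'$ is a run of equal columns of $b$, and $\Phi$ is constant on the run. Let $w'$ assign to this pile the sum of $\Phi$ over its retained columns. This is at most the mass of the pile. If $y$ is the last retained column of pile $l'$, then
$$w'_{l'}\le\Phi(y)\ell(y)\le\sigma y\le\sigma F_{a'}(l').$$

Finally, replace all entries below $T$ by zero. Each affected run ends at a different row length of $b$ exceeding $NL$, and such rows come from heavy piles. So this costs at most $2TG(a)\log n$ on average. Now $w'$ is a load, and the bound on $\mathbb E\|w'\|_1$ follows by adding the losses.

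The $i$th retained column of a run has $\ell\ge i$. Hence $\|w'\|_2^2\le2\sum\Phi(y)^2\ell(y)$, summed over the retained columns. Integrating (15) gives
$$\mathbb E\|w'\|_2^2\le2.72\sum_{y:\,\Gamma(y)\ge s_0^2}\frac y{\Gamma}\,(f_1^2+f_2).$$
The terms with $f_2$ sum to $O(\|w\|_2^2/s_0^2)$. By Cauchy–Schwarz and $\int_0^1u\log^2u\,du=1/4$,
$$\sum_y\frac{yf_1^2}{\Gamma}\le\sum_{l,\ d\le d_0}q_{l,d}\sum_{y\le w_l/d}yd^2\Big(\log\frac{w_l}{dy}+L^{-2}\Big)^2\le\Big(\frac14+o(1)\Big)\|w\|_2^2.$$
So $\mathbb E\|w'\|_2^2\le(0.68+o(1))\|w\|_2^2$. ∎

### A.12 Proof of Proposition 12

Put $\xi(a)=V(a)/\sigma+T(1+G(a))\log^2n$ and $\xi_t=\mathbb E\,\xi(A_t)$. Columns of $A_t$ taller than $NL$ come from heavy piles of $A_{t-1}$, so
$$\mathbb EV(A_t)\le m_{t-1}(T)+Tg_{t-1}.\tag{16}$$

*Every load disperses.* Put $t_*=\lceil20\log n\rceil$. We claim that, given $A_t=a$, every load $w$ on $a$ satisfies
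$$\|w\|_1\le n^{o(1)}\sum_{u=t}^{t+t_*+1}\mathbb E\big(\xi(A_u)\mid A_t=a\big).\tag{17}$$

Let $k=\lceil1600s_0^2\rceil$. Suppose first that $\|w\|_\infty\le\|w\|_1/k$, so that $\|w\|_2\le\|w\|_1/(40s_0)$. Apply Lemma 14 for $t_*$ steps. The final load has expected total at most $0.81^{t_*}n^2\le1$. The terms $s_0\|\cdot\|_2$ have expectations summing to at most $10s_0\|w\|_2\le\|w\|_1/4$. Since $(1-\log^{-2}n)^{t_*}\ge1/2$, we get (17) with a constant factor, using only $u<t+t_*$.

Otherwise some pile $l\le N$ has mass $\rho\ge\max(T,\|w\|_1/k)$. Put $z=\rho/(20k)$ and divide $(z,2z]$ into $8k$ equal intervals. Generate the cycles of this pile by stick breaking. With probability $(\log n)^{-O(k)}=n^{-o(1)}$, its first $8k$ blocks draw $d=1$ and put one row in each interval.

On this event, give each pile of $A_{t+1}$ a weight equal to the number of its columns of $B_t$ with index in $(z,\,2z-z/(8k)]$. The weights sum to at least $3z/4$, and each is at most $z/(2k)$. Those that are at least $T$ form a load. With overwhelming probability the others sum to at most $TG(a)\log^2n$.

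So either $z\le4\xi(a)$, or with probability $n^{-o(1)}$ we obtain a load of total at least $z/2$ to which the first case applies. This proves (17).

*From piles to loads.* Let $\rho\ge T$. A pile of mass above $\rho$ produces $n^{o(1)}$ rows on average. In expectation, at least half of its mass therefore goes into columns $y\ge\rho/\sqrt\sigma$ of $B_t$. Consider the piles of $A_{t+1}$ containing such a column $y$.

- Those of mass below $T$ have expected total mass at most $\xi_t$.
- The masses of those with mass in $[T,\sigma y]$ form a load.
- The others have mass above $\rho\sqrt\sigma$.

By (17),
$$m_t(\rho)\le2m_{t+1}(\rho\sqrt\sigma)+n^{o(1)}\sum_{u=t}^{t+t_*+2}\xi_u.$$
After $O(1)$ iterations the threshold exceeds $n$. With (16), this gives
$$m_t(T)\le\sigma^{-1/2}\max_um_u(T)+NL^4\big(1+\max_ug_u\big),$$
where $u$ ranges over $t-1\le u\le t+\log^2n$. Iterate this inequality $O(1)$ times, using $m_u(T)\le n$, until the first term is below $1$. Lemma 13 bounds all the $g_u$ that appear, and the proposition follows. ∎
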